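# A LATTICE PROOF OF STRONG ROTUNDITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a nonzero finite measure and $\phi$ a closed proper convex function on $\mathbb R$. Borwein and Lewis proved that if $\phi^*$ is everywhere differentiable, then the functional $\int\phi(x)\,d\mu$ is strongly rotund on $L_1$: it is strictly convex, its lower level sets are weakly compact, and it has the Kadec property. They also proved the converse when $\mu$ is not purely atomic. A short proof of both implications is given here. The Kadec property, which is the hard part, follows from the other two properties in one paragraph, by replacing each term of a sequence and its weak limit with their pointwise maximum and minimum. The converse is obtained whenever the measure space is not a finite union of atoms. A variant of the argument recovers Visintin's convergence theorem for strictly convex integrands on $\mathbb R^d$.

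**Key words.** strongly rotund, Kadec property, integral functional, submodular function, entropy

**AMS subject classifications.** primary 46B20; secondary 46E30, 49J45, 90C48

## 1. Introduction.

Given a nonzero finite measure space $(S,\mu)$ and a closed proper convex function $\phi:\mathbb R\to(-\infty,+\infty]$, form the functional

$$I_\phi(x):=\int_S\phi(x(s))\,d\mu(s),\qquad x\in L_1(S,\mu).$$

When does weak convergence of a sequence, together with convergence of its values under $I_\phi$, force convergence in norm? The question arises in best entropy estimation, where weak convergence of the estimates is comparatively easy to establish but norm convergence is wanted.

A function $f$ from a Banach space to $(-\infty,+\infty]$ has the *Kadec property* if

$$x_n\to x\ \text{weakly}\quad\text{and}\quad f(x_n)\to f(x)<+\infty\quad\Longrightarrow\quad\|x_n-x\|\to0.$$

It is *strongly rotund* if, in addition, it is strictly convex on its domain and its lower level sets $\{f\le\lambda\}$ are weakly compact. The main theorem of Borwein and Lewis [6, Theorem 3.8] says that $I_\phi$ is strongly rotund if the conjugate $\phi^*$ is differentiable everywhere on $\mathbb R$, and that the converse holds if $(S,\mu)$ is not purely atomic.

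Most of the work lies in the Kadec property. In [6] it is derived from the Fréchet differentiability of $I_{\phi^*}$. This requires a measurable selection of subgradients, a truncation, and a separate treatment of the endpoints of the domain of $\phi$. Borwein and Yao [7] carry the method to $\mathbb R^d$. Visintin [13] obtains norm convergence from a theorem on weak convergence to extreme points, for which Balder gave proofs using Young measures [2] and Komlós' theorem [3]. Another approach is due to Teboulle and Vajda [12].

The shortest earlier route known to us is a folklore midpoint argument. Weak lower semicontinuity shows that the nonnegative functions $\phi(x_n)+\phi(x)-2\phi(\frac12(x_n+x))$ have integrals tending to zero. One then extracts a subsequence along which they tend to zero almost everywhere, proves a lemma on strictly convex functions of a real variable to deduce that $x_n\to x$ almost everywhere, and returns to $L_1$ by uniform integrability and Vitali's theorem.

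Our proof keeps the appeal to lower semicontinuity and removes the three steps that follow it. In their place it uses the weak compactness of the level sets, which has to be proved in any case. The functions $x_n\vee x$ and $x_n\wedge x$ have the same sum as $x_n$ and $x$, and the same total value under $I_\phi$. Strict convexity therefore forces their weak limits to agree. But the integral of their difference is exactly $\|x_n-x\|_1$.

The ingredients have precedents. Interchanging two functions on a measurable set, so as to exploit an extreme point, is the device behind Olech's lemma on integrals of multifunctions (see [9], [1], and, for the relation to Visintin's theorem, [4]). Proving norm convergence by showing that a weak limit of $|x_n-x|$ vanishes is the strategy of [5, Theorem 2.3]. The identity relating an integral functional to maxima and minima is standard. We have not seen these combined to deduce the Kadec property as below.

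The next section contains this deduction. Section 3 proves the remaining, more routine, parts of the theorem from textbook facts, without using any result of [6]. Section 4, which is not needed for the main theorem, treats integrands on $\mathbb R^d$.

## 2. The Kadec property.

In this section $(S,\mu)$ may be any measure space. We write $x\vee y$ and $x\wedge y$ for the pointwise maximum and minimum. A function $f:L_1(S,\mu)\to(-\infty,+\infty]$ is *submodular* if

$$f(x\vee y)+f(x\wedge y)\le f(x)+f(y)\quad\text{for all }x,y.\tag{2.1}$$

If $f$ has weakly compact lower level sets, then it is weakly lower semicontinuous. It is also bounded below, since otherwise the nested compact sets $\{f\le-k\}$ would have a common point. The only theorem we need is that of Eberlein and Šmulian [8]: every sequence in a weakly compact subset of a Banach space has a weakly convergent subsequence.

**THEOREM 2.2.** *Suppose $f:L_1(S,\mu)\to(-\infty,+\infty]$ is submodular, is strictly convex on its domain, and has weakly compact lower level sets. Then $f$ has the Kadec property.*

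*Proof.* If not, there are $\epsilon>0$ and a sequence $x_n\to x$ weakly with $f(x_n)\to f(x)<+\infty$ and $\|x_n-x\|_1\ge\epsilon$ for all $n$. Put $y_n:=x_n\vee x$ and $z_n:=x_n\wedge x$, so that

$$y_n+z_n=x_n+x,\qquad f(y_n)+f(z_n)\le f(x_n)+f(x).$$

Since $f$ is bounded below, $y_n$ and $z_n$ lie in a fixed level set for all large $n$. Passing to a subsequence, we may assume that $y_n\to y$ and $z_n\to z$ weakly. Then, by lower semicontinuity,

$$y+z=2x,\qquad f(y)+f(z)\le 2f(x),$$

so strict convexity gives $y=z$. Hence

$$\|x_n-x\|_1=\int_S(y_n-z_n)\,d\mu\;\longrightarrow\;\int_S(y-z)\,d\mu=0,$$

a contradiction. □

*Example.* Submodularity cannot be omitted. On $L_1[0,1]$ let

$$f(x):=\max\{1,\|x\|_2\}+\int_0^1\Big(\int_0^t x(s)\,ds\Big)^2dt,$$

with $f=+\infty$ outside $L_2$. The second term makes $f$ strictly convex on its domain. The level sets are closed, bounded and convex in $L_2$, so they are weakly compact in $L_2$ and hence in $L_1$. Yet the Rademacher functions $r_n$ tend weakly to $0$, with $f(r_n)\to1=f(0)$ and $\|r_n\|_1=1$.

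## 3. Integral functionals.

From now on $\mu$ is finite and nonzero. In this section $\phi:\mathbb R\to(-\infty,+\infty]$ is closed, proper and convex, with conjugate $\phi^*(v):=\sup_u\{uv-\phi(u)\}$. Since $\phi$ has an affine minorant, $I_\phi$ is a well-defined convex function from $L_1(S,\mu)$ to $(-\infty,+\infty]$. Differentiability at a point is understood to include finiteness there. We shall use three more textbook facts.

(a) (Dunford–Pettis [8].) A set $K\subset L_1(S,\mu)$ is relatively weakly compact if and only if it is bounded and $\sup_{x\in K}\int_T|x|\,d\mu\to0$ as $\mu(T)\to0$.

(b) (Mazur [8].) A norm-closed convex subset of a Banach space is weakly closed.

(c) ([10, Theorems 23.4, 23.5 and 25.1].) Suppose $\phi^*$ is finite everywhere. Then $\partial\phi^*(v)$ is the nonempty interval of minimizers of $u\mapsto\phi(u)-uv$, and $\phi^*$ is differentiable at $v$ exactly when this interval is a single point.

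The three lemmas that follow are known in substance (see [6] and [11]). We include their proofs so that the argument is complete.

**LEMMA 3.1.** (i) *$I_\phi$ is strictly convex on its domain exactly when $\phi$ is.*

(ii) *If $\phi^*$ is finite everywhere, then it is differentiable everywhere exactly when $\phi$ is strictly convex on its domain.*

*Proof.* (i) Suppose $\phi$ is strictly convex on its domain. For distinct $x,y$ in the domain of $I_\phi$ and $0<t<1$, we have

$$\phi(tx+(1-t)y)\le t\phi(x)+(1-t)\phi(y),$$

with strict inequality almost everywhere on the nonnull set $\{x\ne y\}$. Integrating gives the strict convexity of $I_\phi$. Conversely, $I_\phi$ takes the value $\mu(S)\phi(u)$ at the constant function $u$.

(ii) Strict convexity fails exactly when $\phi$ is affine on some nondegenerate interval, that is, when $\phi(u)-uv$ is constant on such an interval for some $v$. A convex function that is finite and constant on a nondegenerate interval attains its minimum there. So strict convexity fails exactly when $\phi(u)-uv$ has more than one minimizer for some $v$. Now apply (c). □

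**LEMMA 3.2.** *If $\phi^*$ is finite everywhere, then $I_\phi$ has weakly compact lower level sets.*

*Proof.* Since $\phi\ge-\phi^*(0)$, we may add a constant and assume $\phi\ge0$. Let $L:=\{I_\phi\le\lambda\}$ be nonempty. For $k>0$ put $c_k:=\max\{\phi^*(k),\phi^*(-k)\}$, so that $k|u|\le\phi(u)+c_k$ for all $u$. Then

$$\int_T|x|\,d\mu\le\frac{\lambda+c_k\,\mu(T)}{k}\qquad\text{for }x\in L\text{ and measurable }T\subset S.$$

Taking $T=S$ shows that $L$ is bounded. Taking first $k$ large and then $\mu(T)$ small verifies the other condition in (a). Thus $L$ is relatively weakly compact.

A norm-convergent sequence in $L$ has a subsequence converging almost everywhere, so its limit is in $L$ by Fatou's lemma and the lower semicontinuity of $\phi$. Being convex, $L$ is therefore weakly closed by (b). □

**LEMMA 3.3.** *Suppose there are measurable sets $T_n$ with $0<\mu(T_n)\to0$. If $I_\phi$ has weakly compact lower level sets, then $\phi^*$ is finite everywhere.*

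*Proof.* Fix $a$ with $\phi(a)<+\infty$. For $\sigma=\pm1$, the quotient $(\phi(a+\sigma t)-\phi(a))/t$ is nondecreasing in $t>0$. Let $r_\sigma\in(-\infty,+\infty]$ be its limit as $t\to\infty$. If $r_\sigma$ were finite, the functions

$$x_n:=a+\frac{\sigma}{\mu(T_n)}\,\mathbf 1_{T_n}$$

would satisfy $I_\phi(x_n)\le\mu(S)\phi(a)+r_\sigma$ and $\int_{T_n}|x_n|\,d\mu\to1$, contradicting (a). So both limits are infinite, and $\phi(u)/|u|\to+\infty$ as $|u|\to\infty$. Since $\phi$ is bounded below on bounded intervals, $uv-\phi(u)$ is bounded above in $u$ for every $v$. □

The theorem of Borwein and Lewis now follows, with a slightly weaker hypothesis in the converse.

**THEOREM 3.4.** *Let $\mu$ be finite and nonzero, and let $\phi$ be closed, proper and convex on $\mathbb R$. Differentiability of $\phi^*$ at every point of $\mathbb R$ implies that $I_\phi$ is strongly rotund on $L_1(S,\mu)$. The converse holds provided $S$ is not a finite union of atoms, and in particular whenever $(S,\mu)$ is not purely atomic.*

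*Proof.* Suppose $\phi^*$ is differentiable everywhere. By Lemmas 3.1 and 3.2, $I_\phi$ is strictly convex on its domain and has weakly compact lower level sets. The numbers $u\vee v$ and $u\wedge v$ are $u$ and $v$ in some order, so

$$\phi(u\vee v)+\phi(u\wedge v)=\phi(u)+\phi(v).$$

Integrating shows that $I_\phi$ satisfies (2.1), and Theorem 2.2 gives the Kadec property.

Conversely, suppose $I_\phi$ is strongly rotund and $S$ is not a finite union of atoms. Then $S$ has subsets of arbitrarily small positive measure. Indeed, if there are infinitely many disjoint atoms, their measures tend to zero. Otherwise some set of positive measure contains no atom, and we may split it repeatedly into two nonnull parts, keeping the smaller. Lemma 3.3 now shows that $\phi^*$ is finite everywhere, and Lemma 3.1 that it is differentiable everywhere. □

*Note.* The proviso in the converse is sharp. If $S$ is a finite union of atoms, then $L_1(S,\mu)$ is finite dimensional. The integrand $\phi(u)=\sqrt{1+u^2}$ then gives a continuous, coercive, strictly convex functional, which is strongly rotund although $\phi^*(v)=+\infty$ for $|v|>1$.

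*Example.* Let $\phi(u)=u\log u$ for $u>0$, with $\phi(0)=0$ and $\phi=+\infty$ on $(-\infty,0)$. Then $\phi^*(v)=e^{v-1}$, so the Boltzmann–Shannon functional $\int x\log x\,d\mu$ is strongly rotund. A limit $x$ that is unbounded, or vanishes on a set of positive measure, needs no special treatment in the proof.

## 4. Vector-valued integrands.

Taking a maximum and a minimum amounts to interchanging two functions on the set where one exceeds the other. Interchanging them on other sets frees the argument from the order of $\mathbb R$. This gives a short proof of the following result, which is essentially due to Visintin [13, Theorem 3] and needs no growth condition on $\phi$.

**THEOREM 4.1.** *Let $\mu$ be finite, and let $\phi:\mathbb R^d\to(-\infty,+\infty]$ be closed, proper, and strictly convex on its domain. Suppose $x_n\to x$ weakly in $L_1(S,\mu;\mathbb R^d)$ and $I_\phi(x_n)\to I_\phi(x)<+\infty$. Then $\|x_n-x\|_1\to0$ and $\|\phi(x_n)-\phi(x)\|_1\to0$.*

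*Proof.* Subtracting an affine minorant from $\phi$ affects neither the hypotheses nor the pair of conclusions, so assume $\phi\ge0$. Discard finitely many terms so that every $I_\phi(x_n)$ is finite. The proof of Lemma 3.1(i) and the last paragraph of the proof of Lemma 3.2 apply unchanged. They show that $I_\phi$ is strictly convex on its domain and weakly lower semicontinuous.

Given any measurable sets $A_n$, define

$$(y_n,z_n):=\begin{cases}(x_n,x)&\text{on }A_n,\\ (x,x_n)&\text{on }S\setminus A_n.\end{cases}$$

Then

$$y_n+z_n=x_n+x,\qquad I_\phi(y_n)+I_\phi(z_n)=I_\phi(x_n)+I_\phi(x)\to2I_\phi(x).$$

The set $\{x,x_1,x_2,\dots\}$ is weakly compact, and $|y_n|,|z_n|\le|x_n|+|x|$. By (a), applied to each coordinate, the sequences $(y_n)$ and $(z_n)$ are relatively weakly compact. If they converge weakly to $y$ and $z$ along a subsequence, then $y+z=2x$ and $I_\phi(y)+I_\phi(z)\le2I_\phi(x)$, whence $y=z=x$. Thus both sequences converge weakly to $x$. The values $I_\phi(y_n)$ and $I_\phi(z_n)$ each have lower limit at least $I_\phi(x)$, and their sum tends to $2I_\phi(x)$, so each tends to $I_\phi(x)$.

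For the $i$th coordinate, the choice $A_n=\{x_n^i>x^i\}$ now gives

$$\|x_n^i-x^i\|_1=\int_S(y_n^i-z_n^i)\,d\mu\to0.$$

The choice $A_n=\{\phi(x_n)>\phi(x)\}$ gives

$$\|\phi(x_n)-\phi(x)\|_1=I_\phi(y_n)-I_\phi(z_n)\to0.\qquad\square$$

*Note.* If in addition $\phi^*$ is finite on $\mathbb R^d$, then the proof of Lemma 3.2 applies with $c_k:=\max_{|v|\le k}\phi^*(v)$, so $I_\phi$ is strongly rotund on $L_1(S,\mu;\mathbb R^d)$. This covers Theorems 3.7 and 3.8 of [7], whose authors also derive a stronger version from Visintin's work.
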